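# A Risk Aggregation Framework and Sharp Limits for Lexicographically Fair Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lexicographic fairness asks for a classifier that minimizes the error of the worst-off group, then that of the second worst-off group, and so on. However, the optimal error profile is discontinuous in the data distribution, and existing statistical guarantees concern relaxations of it. This work studies how many levels of the exact profile can be learned consistently. For a countable hypothesis class, we prove that two levels are learnable if and only if the class is universally Glivenko–Cantelli. In particular, no rule on $\mathbb R^d$ is universally consistent for Pareto-efficient minimax fairness, even with two groups. For classes of finite VC dimension, we settle every level. Finite classes admit all levels, whereas every infinite class admits exactly two for proper learners and exactly three for improper learners. Furthermore, the learner behind the positive results, which aggregates sorted risks with vanishing weights, attains all levels for real-analytic models under every distribution.

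## 1 Introduction

Lexicographically fair (*lexifair*) learning [1] refines minimax group fairness [2] by protecting each group in turn. Let $\mathcal X$ be a standard Borel space, and let $P_1,\dots,P_K$, $K\ge2$, be the distributions of the groups on $\mathcal X\times\{\pm1\}$. A *classifier* is a Borel map $f:\mathcal X\to[-1,1]$. It sees only $x$, predicts $+1$ with probability $(1+f(x))/2$, and has risks
$$R_k(f)=\mathbb E_{P_k}\frac{1-yf(x)}2,\qquad R(f)=(R_1(f),\dots,R_K(f)).$$
Write $z_{(1)}\ge\dots\ge z_{(K)}$ for the sorted entries of $z\in\mathbb R^K$. For a nonempty class $\mathcal H$ of $\{\pm1\}$-valued classifiers, the *lexifair profile* is
$$(\gamma_1,\dots,\gamma_K)=\operatorname*{lexmin}_{z\in V}\,(z_{(1)},\dots,z_{(K)}),\qquad V=\overline{R(\operatorname{conv}\mathcal H)}.\tag{1}$$

A learner receives $n$ independent examples from each group and returns a classifier $f_n$, jointly measurable in the data and in $x$. It is *proper* if $f_n\in\operatorname{conv}\mathcal H$. It is *$\ell$-consistent* if, for every $(P_1,\dots,P_K)$,
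$$\big(R_{(j)}(f_n)-\gamma_j\big)^+\to0\quad\text{in probability},\qquad j=1,\dots,\ell.\tag{2}$$

The difficulty is that an arbitrarily small error at one level of (1) can change the later levels by a constant. Existing work responds in two ways. One line relaxes the target [1], [3]. The other keeps the target, but treats $V$ as known and, beyond the second level, assumes that it is stable [4].

Neither line decides whether (2) is achievable. Instability is an obstacle to distribution-free sample bounds, while consistency allows the sample size to depend on the distribution. For a single risk, that freedom is enough to compete with all classifiers on $\mathbb R^d$ [5]. We show that it buys far less for lexifairness. Table 1 summarizes the answer, and our contributions are as follows.

- We characterize two-level consistency by the universal Glivenko–Cantelli (UGC) property. For two groups, two-level consistency means that the limit is minimax optimal and Pareto efficient. Thus asking for efficiency makes uniform convergence necessary, even for improper learners.
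- We determine the exact number of learnable levels for every VC class. For infinite VC classes, improper learning gains exactly one level.
- We give one learner that attains all levels for finite classes and for real-analytic models, without a stability assumption.

**Table 1.** Number of consistently learnable levels, capped at $K$. The positive entries in the first four rows assume that $\mathcal H$ is countable.

| Class $\mathcal H$ | Proper | Improper | Proved in |
|---|---|---|---|
| Not UGC | exactly 1 | exactly 1 | Remark 1, Theorem 4 |
| UGC | at least 2 | at least 3 | Theorems 1, 3 |
| Infinite, finite VC dimension | exactly 2 | exactly 3 | Theorems 1, 3, 5 |
| Finite | all | all | Corollary 1 |
| All classifiers, $\mathcal X$ countable | all | all | Corollary 2 |
| All classifiers, $\mathcal X$ uncountable | exactly 1 | exactly 1 | Corollary 2 |

## 2 Lexifair Learning: A Brief Review

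Diana et al. [1] first consider the requirement $R_{(j)}\le\gamma_j+\alpha$, whose asymptotic form is (2). They set it aside after exhibiting an unstable instance with three groups and two base classifiers. Their algorithms and generalization bounds concern a weaker notion, in which the benchmark at each level depends on the slack allowed at earlier levels. Henzinger et al. [3] study further relaxations.

Abernethy, Schapire and Syed [4] minimize an exponential loss over a known set. They prove a one-sided guarantee for the first two levels without assumptions, and convergence at all levels for stable sets, including polytopes. Our Theorem 1 is a simple statistical counterpart of their two-level guarantee. The new part of the two-level characterization is its converse.

Vanishing weights are a classical device for selecting among minimizers [6], [7]. Liu et al. [8] use them to aggregate two convex objectives without uniqueness or strong convexity. Widely separated weights on sorted entries also appear in [9]. Below, the weights are tied to the statistical error and placed on iterated logarithmic scales.

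A class is *UGC* if its empirical means converge uniformly, almost surely, under every distribution on $\mathcal X$. Countable VC classes are UGC. We use the following theorem.

**Fact 1** (van Handel [10]). *For a countable class $\mathcal H$ of $\{\pm1\}$-valued Borel functions on a standard Borel space, the following are equivalent.*

1. *$\mathcal H$ is UGC.*
2. *For every probability measure $\mu$ and every $\delta>0$, finitely many brackets $[l,u]$ with $\int(u-l)\,d\mu\le\delta$ cover $\mathcal H$.*
3. *$\mathcal H$ contains no $\sigma$-independent sequence, that is, no $h_0,h_1,\dots$ for which $x\mapsto(h_i(x))_{i\ge0}$ takes every sign sequence as a value.*

## 3 Hierarchical Risk Aggregation

In Sections 3–5, $\mathcal H$ is countable. This also covers classes such as halfspaces, whose members are pointwise limits of sequences from a countable subclass, because $V$ is unchanged.

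Let $\hat R$ denote the vector of empirical risks, and let $x_{k1},\dots,x_{kn}$ be the inputs sampled from group $k$. For a countable class $\mathcal G$ of classifiers and independent uniform signs $\xi_i$, put
$$\varepsilon_n(\mathcal G)=\max_k\ \mathbb E_\xi\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\xi_ig(x_{ki})\Big|+2n^{-1/4}.$$
Define $S_j(z)=z_{(1)}+\dots+z_{(j)}$ and $s_j=\gamma_1+\dots+\gamma_j$. Each $S_j$ is convex, and $(s_1,\dots,s_K)$ is the lexicographic minimum of $(S_1,\dots,S_K)$ on $V$.

**Algorithm 1: Hierarchical Risk Aggregation (HRA)**

1. Set $\varepsilon=\min\{1,\varepsilon_n(\mathcal H)\}$, $\beta_1=\sqrt\varepsilon$, and $\beta_{j+1}=1/(1-\ln\beta_j)$.
2. Set $\alpha_1=1$ and $\alpha_{j+1}=\alpha_j\beta_j$.
3. Return an $\varepsilon$-minimizer $f_n$ of $\sum_{j=1}^K\alpha_jS_j(\hat R(f))$ over $f\in\operatorname{conv}\mathcal H$.

Approximate minimizers are always taken first in a fixed enumeration of candidates with rational coefficients, so all our learners are measurable. Note that $\beta_1\le\beta_2\le\dots\le1$. As $\varepsilon\to0$, every $\beta_j$ tends to zero, and
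$$\beta_j^{\theta}=o(\beta_{j+1}^N)\qquad\text{for all }\theta,N>0.\tag{3}$$

**Remark 1.** One level is always properly learnable. Enumerate $\mathcal H$ and minimize $\hat R_{(1)}$, to accuracy $1/n$, over mixtures of its first $n$ members. Hoeffding's inequality gives uniform convergence on these mixtures, and their minimax value decreases to $\gamma_1$.

## 4 A General Consistency Analysis

### 4.1 Two Basic Estimates

Fix refining finite partitions $\pi_1,\pi_2,\dots$ that generate the Borel sets, and write $\pi_J(x)$ for the cell containing $x$. With $M=3(K+1)$, let $\mathcal T_J$ consist of the classifiers
$$x\mapsto\Phi\big(h_1(x),\dots,h_M(x),\pi_J(x)\big),$$
where $h_i\in\mathcal H$ and $\Phi$ is a table with rational entries in $[-1,1]$. These classes are countable, increase with $J$, and contain $\mathcal H$.

**Lemma 1.** *(a) With probability at least $1-2Ke^{-\sqrt n/2}$, we have $\|\hat R(g)-R(g)\|_\infty\le\varepsilon_n(\mathcal G)$ for all $g\in\operatorname{conv}\mathcal G$.*

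*(b) If $\mathcal H$ is UGC, then almost surely $\varepsilon_n(\mathcal T_J)\to0$ for every $J$. In particular, $\varepsilon_n(\mathcal H)\to0$.*

*Proof.* Part (a) is the standard Rademacher bound [11]. Apply symmetrization to the functions $yg(x)$, and McDiarmid's inequality with deviation $n^{-1/4}$ to both the uniform error and the Rademacher average. The bound passes to mixtures because the risks are affine.

For (b), fix a group with marginal $\mu_k$ and fix $\delta>0$. Members of one bracket in Fact 1 agree outside $\{u-l\ge2\}$, a set of measure at most $\delta$. Classify members of $\mathcal T_J$ by the brackets of $h_1,\dots,h_M$ and by a $\delta$-grid for $\Phi$. This gives finitely many parts. Within each part, functions differ by at most $\delta$ outside one set of $\mu_k$-measure at most $M\delta$.

Choose a representative of each part. The Rademacher average of these finitely many functions tends to zero. By the strong law, the average for $\mathcal T_J$ has limit superior at most $(2M+1)\delta$. Let $\delta\to0$ along a sequence. ∎

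Write $e_j=S_j(R(f_n))-s_j$, and let $e_j^\pm$ be its positive and negative parts. We always have $e_1\ge0$, but later $e_j$ can be negative.

**Lemma 2.** *Suppose that $\varepsilon_n(\mathcal H)\to0$ almost surely. Then almost surely, for all large $n$, HRA satisfies*
$$e_j\le(3K^2+1)\beta_j+\sum_{2\le i<j}\beta_i^{-K}e_i^-,\qquad j=1,\dots,K.\tag{4}$$

*Proof.* By Borel–Cantelli, the bound of Lemma 1(a) holds eventually. The function $\sum_j\alpha_jS_j$ is $K^2$-Lipschitz in the maximum norm. Comparing $f_n$ with mixtures whose risks approach a minimizer in (1) therefore gives
$$\sum_i\alpha_ie_i\le(2K^2+1)\varepsilon.$$
Since $|e_i|\le K$ and $e_1\ge0$,
$$\alpha_je_j\le(2K^2+1)\varepsilon+K^2\alpha_{j+1}+\sum_{2\le i<j}\alpha_ie_i^-.$$
By (3), eventually $\varepsilon=\beta_1^2\le\alpha_{K+1}\le\alpha_{j+1}$. Divide by $\alpha_j$ and use $\alpha_j/\alpha_i\ge\beta_i^K$. ∎

### 4.2 Towards Two Levels

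**Theorem 1.** *If $\mathcal H$ is UGC, then HRA is 2-consistent, with almost sure convergence.*

*Proof.* The sum in (4) is empty for $j\le2$. Hence $R_{(1)}(f_n)-\gamma_1=e_1\to0$ and $R_{(2)}(f_n)-\gamma_2=e_2-e_1\le(3K^2+1)\beta_2\to0$. ∎

### 4.3 Towards All Levels

In this subsection, members of $\mathcal H$ may take values in $[-1,1]$. Algorithm 1 and Lemmas 1(a) and 2 are unaffected.

**Theorem 2.** *If $\varepsilon_n(\mathcal H)\to0$ almost surely and $V$ is subanalytic, then HRA satisfies $R_{(j)}(f_n)\to\gamma_j$ almost surely for every $j\le K$.*

*Proof.* The Łojasiewicz inequality [12, Theorem 6.4] applies to continuous subanalytic functions $F,G\ge0$ on a compact set. It states that, if $G$ vanishes wherever $F$ does, then $G\le CF^\theta$ for some $C,\theta>0$.

If $z\in V$ and $S_i(z)\le s_i$ for all $i<j$, then $S_j(z)\ge s_j$. Consequently, there are $C,\theta>0$ such that
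$$e_j^-\le C\max_{i<j}(e_i^+)^\theta,\qquad 2\le j\le K.\tag{5}$$

We prove $e_j^+=O(\beta_j)$ by induction on $j$. If this holds at all indices below $j$, then (5) gives $e_i^-=O(\beta_{i-1}^\theta)$ for $2\le i\le j$. By (3), each summand in (4) is $o(\beta_i)$, hence $o(\beta_j)$. This completes the induction, and together with (5) it gives $e_j\to0$ for all $j$. Finally, $R_{(j)}(f_n)-\gamma_j=e_j-e_{j-1}$, where $e_0=0$. ∎

**Corollary 1.** *HRA is $K$-consistent in each of the following cases.*

*(a) $\mathcal H$ is finite.*

*(b) $\mathcal H=\{f(w,\cdot):w\in W\}$, where $W$ is a compact box, $\mathcal X\subset\mathbb R^d$ is compact, and $f:W\times\mathcal X\to[-1,1]$ extends real-analytically to a neighborhood of $W\times\mathcal X$.*

*Proof.* In (a), $V$ is a polytope.

In (b), run HRA on a countable dense set of parameters. The class is totally bounded in the supremum norm, so $\varepsilon_n\to0$. By compactness, $f$ has a bounded holomorphic extension to a complex neighborhood of $W\times\mathcal X$. Integration shows that $w\mapsto R(f(w,\cdot))$ is analytic near $W$ for every distribution. By Carathéodory's theorem, $V$ is an analytic image of the product of $W^{K+1}$ and a simplex, so it is subanalytic. ∎

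Part (b) includes tanh networks of any fixed architecture with bounded weights and inputs, when the output is used as a randomized prediction.

## 5 Consistency Properties of Improper Refinement

We return to $\{\pm1\}$-valued classes. A table built from a few hypotheses can keep the leading risks of $f_n$ exactly while improving the others. The correction used below is related to Samet's theorem that vector measures are open maps [13]. We prove the form that we need directly.

**Theorem 3.** *Let $\mathcal H$ be UGC and $\ell<K$. If some proper learner is almost surely $\ell$-consistent, then some learner is almost surely $(\ell+1)$-consistent. In particular, three levels are learnable when $K\ge3$.*

*Proof.* Let $f_n$ be the proper output. By Carathéodory's theorem, a rational mixture of $K+1$ hypotheses matches its empirical risks to within $1/n$. By Lemma 1, we may assume that $f_n$ has this form. Then $f_n\in\mathcal T_J$ for every $J$.

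*Step 1: the learner.* Let $J_n$ be the largest $J\le n$ with $\varepsilon_n(\mathcal T_J)\le1/J$, or $1$ if there is none. Put $\delta_n=\varepsilon_n(\mathcal T_{J_n})$. Let $g_n$ minimize $\hat R_{(\ell+1)}(g)$, to accuracy $\delta_n$, subject to
$$g\in\mathcal T_{J_n},\qquad\hat R_{(j)}(g)\le\hat R_{(j)}(f_n)+3\delta_n\quad(j\le\ell).\tag{6}$$

By Lemma 1 and a union bound over $J\le n$, almost surely $J_n\to\infty$, $\delta_n\to0$, and $\delta_n$ eventually bounds the deviations on $\mathcal T_{J_n}$. Fix such a sample path, on which $f_n$ is also $\ell$-consistent. Constraint (6) transfers the first $\ell$ guarantees to $g_n$. If $\gamma_{\ell+1}=\gamma_\ell$, nothing remains to prove. Otherwise, fix $0<\tau<\gamma_\ell-\gamma_{\ell+1}$.

*Step 2: common leading groups.* Let $\mu$ be the average of the $K$ marginals. By Fact 1, the closure $\overline{\mathcal H}$ in $L^1(\mu)$ is compact. Thus every subsequence has a further subsequence along which $f_n\to f^\circ$ in $L^1(\mu)$, where $f^\circ$ is a mixture of $K+1$ members of $\overline{\mathcal H}$. We work along this subsequence. Since $V=\operatorname{conv}R(\overline{\mathcal H})$, another such mixture $f^*$ attains (1).

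Both $R(f^\circ)$ and $R(f^*)$ satisfy $S_j=s_j$ for $j\le\ell$. By convexity and lexicographic minimality, so does their midpoint. Let $k_1,\dots,k_\ell$ index the largest entries of the midpoint, in order. Each endpoint $z$ satisfies $z_{k_1}+\dots+z_{k_j}\le s_j$, and equality holds on average. Hence
$$R_{k_j}(f^\circ)=R_{k_j}(f^*)=\gamma_j\qquad(j\le\ell).$$
The classifier $u=(1-\tau)f^*+\tau f^\circ$ has these same risks on $k_1,\dots,k_\ell$. Its other risks are at most $\gamma_{\ell+1}+\tau$.

*Step 3: exact correction.* Define
$$T\phi=\big(\mathbb E_{P_{k_j}}[y\phi(x)]\big)_{j\le\ell}=\int\phi\rho\,d\mu,$$
where the density $\rho:\mathcal X\to\mathbb R^\ell$ is bounded. Let $D=\{|u|<1\}$. Outside $D$ we have $u=f^\circ=f^*$.

Consider the subspace $L=\{T(1_D\phi):\phi\text{ bounded}\}$. It is spanned by the vectors $T((1-|u|)1_E)$, where $E$ ranges over the cells of all the partitions. Indeed, these vectors belong to $L$. If $\lambda$ is orthogonal to all of them, then $(1-|u|)\,\lambda\cdot\rho=0$ almost everywhere, so $\lambda\perp L$. As $L$ is finite-dimensional, the cells of one partition $\pi_J$ suffice.

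The vectors $T(1_D(f_n-f^\circ))$ lie in $L$ and tend to zero. There are therefore functions $c_n$, constant on the cells of $\pi_J$, with $\|c_n\|_\infty\to0$ and
$$T\big((1-|u|)c_n\big)=T\big(1_D(f_n-f^\circ)\big).$$
Set
$$u_n=u+1_{D^c}(f_n-f^\circ)+(1-|u|)c_n.$$
Outside $D$, this equals $f_n$. On $D$, it lies in $[-1,1]$ once $\|c_n\|_\infty\le1$. Moreover, $u_n\to u$ in $L^1(\mu)$, and $Tu_n=Tf_n$ because $Tu=Tf^\circ$.

*Step 4: comparison.* For large $n$, the $\ell$ largest risks of $u_n$ are those of the groups $k_1,\dots,k_\ell$, where they equal the risks of $f_n$. Thus
$$R_{(j)}(u_n)\le R_{(j)}(f_n)\quad(j\le\ell),\qquad R_{(\ell+1)}(u_n)\le\gamma_{\ell+1}+\tau+o(1).$$
The function $u_n$ is a table of $\pi_J$ and of $3(K+1)$ members of $\overline{\mathcal H}$. Hence it lies in the $L^1(\mu)$-closure of $\mathcal T_J$. Choose a member of $\mathcal T_J$ whose risks are within $\delta_n$ of those of $u_n$. For large $n$ this member satisfies (6), so
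$$R_{(\ell+1)}(g_n)\le R_{(\ell+1)}(u_n)+4\delta_n\le\gamma_{\ell+1}+\tau+o(1).$$
The initial subsequence and $\tau$ were arbitrary, which proves the first assertion. The second follows from Theorem 1. ∎

## 6 Impossibility Analysis

The results of this section allow uncountable classes and randomized learners. We use the *edges* $U_k(f)=1-2R_k(f)=\mathbb E_{P_k}[yf(x)]$.

### 6.1 The Second Level

Suppose that two groups have conflicting labels. Where their inputs overlap, however slightly, the worse-off group must determine the prediction. If their inputs can be separated, each group should get its own label. We hide the separating features, using a random choice of distribution as in classical slow-rate arguments [14, Chapter 7].

**Theorem 4.** *If $\mathcal H$ contains a $\sigma$-independent sequence, then no learner is 2-consistent. Consequently, a countable class admits a 2-consistent learner if and only if it is UGC.*

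*Proof.* Let $h_0,h_1,\dots$ be the sequence. By the Jankov–von Neumann theorem [15, Theorem 18.1], there is a universally measurable map $s$ from sign sequences to $\mathcal X$ with $h_i(s(\omega))=\omega_i$ for all $i$. All probability spaces below are completed, so composition with $s$ is legitimate. Put $x^*=s(1,1,\dots)$.

*Step 1: the instances.* Fix $m\in\{0,1,\dots,\infty\}$ and distinct positive indices $I_k$, one for each integer $1\le k\le m$. Given $Z\in\{1,2,\dots,\infty\}$, generate $\omega$ as follows. Set $\omega_0=1$. Set $\omega_{I_k}=1$ if $Z\le k$, and $\omega_{I_k}=-1$ otherwise. All other coordinates are independent uniform signs.

Let $Q_1$ be the law of $s(\omega)$ when $\Pr(Z=k)=2^{-k}$, and let $Q_2$ be its law when $Z=\infty$. Define the groups as follows.

- Group 1 draws $x\sim Q_1$ and an independent label that equals $+1$ with probability $5/8$.
- Group 2 draws $(x^*,+1)$ with probability $3/4$. Otherwise it draws $(x,-1)$ with $x\sim Q_2$.
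- Every other group is concentrated on $(x^*,+1)$.

Writing $Qf=\int f\,dQ$, we have
$$U_1(f)=\tfrac14Q_1f,\qquad U_2(f)=\tfrac34f(x^*)-\tfrac14Q_2f.$$
Every classifier has $R_1\ge3/8$, and $R(h_0)=(3/8,1/4,0,\dots,0)$. Hence $\gamma_1=3/8$. Suppose that a learner is 2-consistent.

**Case (a): $m<\infty$.** The first level forces $Q_1f_n\to1$. Conditioning on $Z>m$ shows that $Q_1\ge2^{-m}Q_2$. Therefore $Q_2f_n\to1$ in probability.

**Case (b): $m=\infty$.** Now $R(h_{I_k})\to(3/8,0,\dots,0)$, so $\gamma_2=0$. Since $R_1(f_n)\ge3/8$, the second level forces $R_2(f_n)\to0$. Therefore $Q_2f_n\to-1$ in probability.

*Step 2: hiding the indices.* Draw the $I_k$ independently and uniformly from disjoint finite blocks $B_k$ of positive integers. Let $\Gamma_m(n)$ be the expectation of $Q_2f_n$, including this draw. For finite $m$, it depends only on $B_1,\dots,B_m$. By bounded convergence,
$$\Gamma_m(n)\to1\quad(m<\infty),\qquad\Gamma_\infty(n)\to-1.\tag{7}$$

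Adding one test point from $Q_2$ expresses $\Gamma_m(n)$ as the mean of a $[-1,1]$-valued function of $N=2n+1$ sign sequences and auxiliary randomness. Condition on the auxiliary randomness and on all the variables $Z$. The blocks are then independent.

If $k>m$, block $k$ is a uniform $N\times|B_k|$ array of signs. If $k\le m$, one uniformly chosen column is overwritten by a prescribed vector. The density of the second law with respect to the first is $2^N/|B_k|$ times the number of columns equal to that vector. It has mean $1$ and variance at most $2^N/|B_k|$. The $L^1$ distance between product laws is at most the sum of the distances between their factors, so
$$|\Gamma_\infty(n)-\Gamma_m(n)|\le\sum_{k>m}\sqrt{2^{2n+1}/|B_k|}.\tag{8}$$

*Step 3: choosing the blocks.* Proceed recursively from $m=0$, with $n_{-1}=0$. Given $B_1,\dots,B_m$, use (7) to choose $n_m>n_{m-1}$ with $\Gamma_m(n_m)\ge1/2$. Then take $|B_{m+1}|=4^{m+1}2^{2n_m+1}$.

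By (8), $\Gamma_\infty(n_m)\ge1/2-2^{-m}\ge0$ for every $m\ge1$. This contradicts (7). The characterization now follows from Fact 1 and Theorem 1. ∎

### 6.2 The Third and Fourth Levels

It is not enough to find a hard subclass of $\mathcal H$, because the remaining hypotheses can change the profile. The next lemma controls all of them. Its bound on sign changes is the familiar alternation argument for VC classes [16, Chapter 2].

**Lemma 3.** *Let $\mathcal H$ be infinite and have finite VC dimension. There are a nonempty finite set $A$, distinct points $p_0,p_1,\dots$ outside $A$, and a sign pattern $\sigma$ on $A\cup\{p_j\}$ with the following property.*

*Let $\mathcal C$ be the pointwise closure of the restrictions of $\mathcal H$ to this set. Let $\mathcal D$ consist of the sets $\{j:h(p_j)\ne\sigma(p_j)\}$, for $h\in\mathcal C$ agreeing with $\sigma$ on $A$. Then $\emptyset\in\mathcal D$, and one of the following holds.*

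- **(S)** *$\mathcal D$ contains every singleton, and its other nonempty members are tails $\{j,j+1,\dots\}$.*
- **(T)** *The nonempty members of $\mathcal D$ are exactly the tails.*

*Proof.* Start with $\mathcal H_0=\mathcal H$. Choose a point $x_i$ that splits $\mathcal H_{i-1}$ into two nonempty parts. Let $\mathcal H_i$ be an infinite part, and take $h_i$ from the other part. The points $x_i$ are distinct, and $h_i(x_i)\ne h_j(x_i)$ for $i<j$. Hence $\mathcal H$ has infinitely many restrictions to every infinite subsequence of $(x_i)$.

Let $d$ be the VC dimension. Color each increasing $(d+1)$-tuple by a sign pattern that $\mathcal H$ omits on it. By Ramsey's theorem, we may pass to a subsequence on which one pattern is always omitted. An alternating word of length $2d+2$ contains every word of length $d+1$ as a subsequence. Thus every member of the pointwise closure $\mathcal C_0$ of the restrictions has at most $2d$ sign changes.

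The set $\mathcal C_0$ is infinite and compact. Choose an accumulation point $\sigma$ with the most sign changes. Let $A=\{x_1,\dots,x_m\}$, where $\sigma$ is constant from $x_m$ onward.

The members of $\mathcal C_0$ agreeing with $\sigma$ on $A$ form an infinite compact set. Every member other than $\sigma$ has more sign changes than $\sigma$, so $\sigma$ is its only accumulation point. The disagreement sets $\{i:h(x_i)\ne\sigma(x_i)\}$ of these members therefore form an infinite family $\mathcal E$ in which each index belongs to only finitely many sets. Each set is finite or cofinite.

We now choose indices $i_0<i_1<\dots$. At stage $j$, finitely many sets of $\mathcal E$ contain an earlier chosen index. Take $N_j$ beyond the earlier indices and so large that membership in each of these sets is constant after $N_j$. Choose a nonempty $E_j\in\mathcal E$ lying entirely beyond $N_j$, and choose $i_j\in E_j$. If $\mathcal E$ has infinitely many finite members, take every $E_j$ finite. Otherwise, take $N_0$ beyond all finite members, so that every $E_j$ is cofinite.

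Put $p_j=x_{i_j}$. If the first chosen index in a set of $\mathcal E$ is $i_j$, its trace is $\{j\}$ when the set is finite and $\{j,j+1,\dots\}$ when it is cofinite. The first chosen index in $E_j$ is $i_j$. By compactness, $\mathcal C$ is the projection of $\mathcal C_0$, so (S) or (T) follows. ∎

The next proof ends with a Baire category argument, a standard tool for showing that hypotheses cannot be tested consistently [17].

**Theorem 5.** *Let $\mathcal H$ be infinite and have finite VC dimension. If $K\ge3$, no proper learner is 3-consistent. If $K\ge4$, no learner is 4-consistent.*

*Proof.* Apply Lemma 3. Let $G_j=\{j\}$ in case (S) and $G_j=\{j,j+1,\dots\}$ in case (T). Let $\sigma_j\in\mathcal C$ agree with $\sigma$ on $A$ and have disagreement set $G_j$.

*Step 1: the instances.* For a summable sequence $v$, put $w_j=v_j$ in case (S) and $w_j=v_j-v_{j+1}$ in case (T). Define
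$$\Lambda_v(f)=-\sum_{j\ge0}w_j\sigma(p_j)f(p_j),\qquad B(f)=\frac1{|A|}\sum_{x\in A}\sigma(x)f(x),\qquad q(f)=-\sigma(p_0)f(p_0).$$
Then $|\Lambda_v|\le2\|v\|_1$ and $\Lambda_v(\sigma_j)-\Lambda_v(\sigma)=2v_j$.

For $t=(t_i)_{i\ge1}\in[0,1]^{\mathbb N}$, set
$$a_0=b_0=0,\qquad a_{2i-1}=2^{-(2i-1)},\qquad a_{2i}=2^{-2i}t_i,\qquad b_i=2^{-i}\qquad(i\ge1).$$
With $c=1/(2K)$ and $\kappa=c/(10|A|)$, prescribe the edges
$$U_1=cB-\kappa\Lambda_a,\quad U_2=2cB+\kappa\Lambda_b,\quad U_3=3cB+\kappa q,\quad U_4=4cB-\kappa q,$$
and $U_k=kcB$ for $k\ge5$. Omit $U_4$ if $K=3$.

Each edge has the form $\sum_xm(x)f(x)$ with $\sum_x|m(x)|\le1$. Realize it by placing mass $|m(x)|$ on $(x,\operatorname{sign}m(x))$, and the remaining mass on a fixed point with a uniform label. These distributions are continuous in total variation as functions of $t$, in the product topology.

*Step 2: the order of the groups.* Every classifier has $U_k\le kc+2\kappa$. A classifier agreeing with $\sigma$ on $A$ also has $U_k\ge kc-2\kappa$. Any other member of $\mathcal C$ has
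$$U_1\le c-2c/|A|+2\kappa<c-2\kappa.$$
In case (S), a member whose disagreement set is a tail has smaller $U_1$ than $\sigma$, because every tail contains an odd index. Hence, in both cases, the maximizers of $U_1$ on $\mathcal C$ are exactly
$$\sigma,\qquad\sigma_0,\qquad\text{and those }\sigma_{2i}\text{ with }t_i=0.\tag{9}$$

The edge vectors corresponding to $V$ form the compact set $\operatorname{conv}U(\mathcal C)$. Let $u^*$ be its lexicographic maximum in the fixed order $1,\dots,K$. By (9), $|u^*_k-kc|\le2\kappa$, so the entries of $u^*$ increase.

Write $u_{[j]}$ for the $j$th smallest entry of any edge vector $u$. Then
$$u_{[j]}\ge jc-3\kappa\quad\Longrightarrow\quad u_j\ge u_{[j]},\tag{10}$$
because $u_1,\dots,u_{j-1}$ all lie below $jc-3\kappa$.

If $u$ is lexifair, induction on $j$ and (10) give $u_j\ge u_{[j]}\ge u_j^*\ge u_j$. Thus $u=u^*$. Applying (10) again, every $\ell$-consistent learner satisfies
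$$\big(u_j^*-U_j(f_n)\big)^+\to0\quad\text{in probability},\qquad j\le\ell.\tag{11}$$

*Step 3: two incompatible limits.* Suppose that the learner is either proper and 3-consistent, or 4-consistent.

**Case (a): every $t_i$ is positive.** Only $\sigma$ and $\sigma_0$ remain in (9). They tie at the second level, and the third selects $\sigma_0$. Hence $u_3^*=3c+\kappa$, and (11) forces $q(f_n)\to1$ in probability.

**Case (b): some $t_i$ is zero.** The second level uniquely selects $\sigma_{2i}$ for the least such $i$, and $q(\sigma_{2i})=-1$. For a 4-consistent learner, $u_4^*=4c+\kappa$ and (11) force $q(f_n)\to-1$ in probability. For a proper learner, $(U_1,U_2,q)(f_n)$ lies in the compact set $\operatorname{conv}(U_1,U_2,q)(\mathcal C)$. The only point of that set whose first two entries are at least $u_1^*$ and $u_2^*$ has last entry $-1$. So the same limit follows from (11).

The functions $t\mapsto\mathbb E\,q(f_n)$ are continuous on the compact metric space $[0,1]^{\mathbb N}$. By Baire's theorem, their pointwise limit has a point of continuity. But this limit equals $1$ in case (a) and $-1$ in case (b), and both cases are dense. This is a contradiction. ∎

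## 7 Discussions

### 7.1 Comparison with Classical Universal Consistency

For one risk, Stone's theorem [5] removes the need to restrict the hypothesis class. For lexifairness, the size of the domain decides whether this remains possible.

**Corollary 2.** *Let $\mathcal H$ consist of all $\{\pm1\}$-valued classifiers. If $\mathcal X$ is countable, all levels are learnable. If $\mathcal X$ is uncountable, for example $\mathbb R^d$, exactly one level is learnable.*

*Proof.* An uncountable standard Borel space is Borel isomorphic to the space of sign sequences, so Theorem 4 applies. The members of $\mathcal H$ that are constant on the cells of some $\pi_J$ form a countable class with the same $V$. Remark 1 then gives one level.

If $\mathcal X$ is countable, let $\mathcal H'$ consist of the members of $\mathcal H$ equal to $-1$ outside a finite set. This class is countable, and it is UGC by Fact 1. Every classifier is a pointwise limit of members of $\operatorname{conv}\mathcal H'$. Thus $V$ is unchanged, and the bound of Lemma 1(a) for $\mathcal H'$ extends to all classifiers.

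Any output can therefore be made proper by setting it to $-1$ off the sample, at a vanishing cost in risk. Starting from Theorem 1, apply Theorem 3 repeatedly. ∎

### 7.2 Comparison with Existing Instability Results

The unstable instance in [1] has a finite base class, so Corollary 1 learns its exact profile. The unstable convex set in [4, Eq. (3)] is semialgebraic, so it satisfies an error bound of the form (5). Instability alone therefore does not prevent consistency.

The obstruction in Theorem 5 is different. Each individual tie $t_i=0$ can be decided in the limit, but the learner must decide whether any one of infinitely many ties occurs.

**Remark 2.** All results also hold for objectives ranked in a fixed order. Replace $S_j(z)$ and $z_{(j)}$ by $z_j$ in Sections 3–5, with $s_j=\gamma_j$. In Theorem 3, take $k_j=j$ and any $\tau\in(0,1)$, with no case distinction. The instances of Section 6 already have a fixed order. Thus, among countable classes, the UGC property also characterizes when one risk can be consistently minimized over the minimizers of another.

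## 8 Conclusions

This work characterized two-level lexifair consistency for every countable class and determined the exact number of learnable levels for VC classes and for the class of all classifiers. Aggregation with vanishing weights, followed by one improper refinement, attains the limits for VC classes. For real-analytic models, aggregation alone attains every level.

We do not classify the higher levels for UGC classes of infinite VC dimension. Corollary 2 shows that some of them admit all levels, so the VC assumption in Theorem 5 cannot be dropped.
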